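# A sharp speed limit for two nearby scallops in Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single scallop cannot swim without inertia, but two neighbouring scallops can. In a resistive-force model with constant gap, Zoppello, Morandotti and Bloomfield-Gadêlha found a displacement of fourth order in the stroke amplitude $\varepsilon$, largest at phase difference $\pi/2$. We determine how fast such a pair can swim according to the three-dimensional Stokes equations. The scallops are coplanar, their links have length $L$ and radius $a$, and the gap between them stays comparable to $h$. We let $h/L\to0$ with $\ln(L/h)/\ln(L/a)\le\lambda_0<1$. For nearly straight or mirror-symmetric pairs, no stroke yields more than $(1/16+o(1))\,L/\ln(L^2/ah)$ per radian of total hinge rotation. Explicit, almost synchronous strokes come arbitrarily close to this constant and can be repeated indefinitely. They advance the pair by order $\varepsilon L/\ln(L/a)$ whenever $h/L\le\varepsilon\le\min\{\pi/2,(h/L)\ln(L/a)\}$. A sharp lower bound on the energy follows. For sinusoidal strokes of a symmetric pair, with $\varepsilon$ proportional to $h/L$, we compute the leading term of the displacement and show that $\pi/2$ never maximizes it.

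## I. Introduction

When inertia is negligible, a body with one hinge loses by opening whatever it has gained by closing [1]. Two such bodies can swim, because each moves in the flow created by the other. Lauga and Bartolo [2] and Alexander and Yeomans [3] showed this for pairs of dumb-bells. For filaments of radius $a$ and length $L$ at distance $h$, with $a\ll h\ll L$, Man, Koens and Lauga [4] derived by formal asymptotics a local force law with coupling strength $\lambda=\ln(L/h)/\ln(L/a)$; see also [5]. They also found that two rods driven at small amplitude pump fluid, because $\lambda$ varies with the gap.

Zoppello, Morandotti and Bloomfield-Gadêlha [6] applied this law, with the gap treated as a constant, to two nearly straight scallops. A Lie bracket computation gave a displacement of order $\varepsilon^4$ for strokes of amplitude $\varepsilon$, with optimal phase difference $\pi/2$. Pairs of three-link swimmers were later studied by Lie brackets in [7]. These works leave open how fast two scallops can go over all strokes, and whether the reduced model predicts their motion in a Stokes fluid. The rigorous slender-body results known to us do not settle this. They concern one filament [8], or filaments that stay a fixed distance apart and decouple in the limit [9].

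Here we answer both questions for pairs whose gap stays comparable to $h$. The main tool is a two-term expansion of the Stokes dissipation (Theorem 2). Its first term is the force law of [6]. Its second term contains the gap dependence predicted in [4] and produces the net motion. For nearly straight or mirror-symmetric pairs with opening angles $\sigma_1,\sigma_2$, we deduce that the midpoint of the hinges satisfies
$$
|\Delta\mathbf x_m|\le\Big(\frac1{16}+o(1)\Big)\frac{L}{\ln(L^2/ah)}\int\big(|\dot\sigma_1|+|\dot\sigma_2|\big)\,dt
$$
over every stroke (Theorem 4). We then construct strokes showing that $1/16$ is optimal (Theorem 6) and obtain the least energy needed to travel (Corollary 7). Finally, for sinusoidal strokes of a symmetric pair with amplitude proportional to the gap, we find the dependence on the phase in closed form (Theorem 8).

## II. The model

We set $L=1$ and take unit viscosity. The scallops move in the plane $x_3=0$ of $\mathbb R^3$. Scallop $i\in\{1,2\}$ has hinge $\mathbf x_i$, frame $\mathbf t_i=(\cos\psi_i,\sin\psi_i)$, $\mathbf n_i=\mathbf t_i^\perp$, and opening angle $\sigma_i=\pi-2\alpha_i$. For $j\in\{1,2\}$ and $s\in[0,1]$, let
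$$
\mathbf e_i^j=(-1)^{j-1}\cos\alpha_i\,\mathbf t_i+\sin\alpha_i\,\mathbf n_i,\qquad \mathbf x_i^j(s)=\mathbf x_i+s\,\mathbf e_i^j .\tag{1}
$$
Link $(i,j)$ is the closed $a$-neighbourhood of its axis $\mathbf x_i^j([4a,1])$. The hinge mechanism has no hydrodynamic effect, and $B$ denotes the union of the four links.

We write $\neg i=3-i$ and $X_\pm=(X_2\pm X_1)/2$. Put $\mathbf x_m=\mathbf x_+$, $\psi=\psi_+$, $\alpha=\alpha_+$ and $\delta=\alpha_-$. Vectors without a scallop index, such as $\mathbf t,\mathbf n,\mathbf e^j$, belong to the *mean scallop* $(\mathbf x_m,\psi,\alpha)$. The unit normal to its link $j$ is $\mathbf n^j=\partial_\alpha\mathbf e^j$. The gap along that link is affine in $s$. The gap and its *taper* are
$$
h_j(s)=\big(\mathbf x_2^j(s)-\mathbf x_1^j(s)\big)\cdot\mathbf n^j,\qquad r_j=\frac{h_j(1)-h_j(0)}{h_j(1)+h_j(0)} .\tag{2}
$$

Fix $K>1$ and $\lambda_0\in(0,1)$. A configuration is *admissible* if
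$$
|\alpha_i|\le\frac\pi3,\qquad |\mathbf x_2-\mathbf x_1|+|\psi_2-\psi_1|+|\alpha_2-\alpha_1|\le Kh,\qquad h_j\ge \frac hK\ \text{ on }[0,1].\tag{3}
$$
We work in the regime
$$
h\to0,\qquad \lambda:=\frac{\ln(1/h)}{\ell}\le\lambda_0,\qquad \ell:=\ln\frac1a>0,\tag{4}
$$
and set $\ell_\pm=(1\pm\lambda)\ell$, so that $\ell_+=\ln(1/ah)$. Constants $c,C>0$ may depend on $K$ and $\lambda_0$. All $o(\cdot)$ terms are uniform in $a$, in the admissible configuration and in the stroke. We shall often use $\lambda h=o(1/\ell)$.

For small $h$, admissible configurations satisfy
$$
\begin{gathered}
|\mathbf x_i^1(s)-\mathbf x_i^2(s')|\ge\tfrac12(s+s'),\\
|\mathbf x_2^j(s)-\mathbf x_1^j(s')|\ge c(|s-s'|+h),\qquad |\mathbf x_2^j(s)-\mathbf x_1^{\neg j}(s')|\ge c(s+s'+h).
\end{gathered}\tag{5}
$$
The first bound follows by projecting on $\mathbf t_i$. The other two follow from the triangle inequality if $|s-s'|$, respectively $s+s'$, exceeds a large multiple of $h$. Otherwise, for the second, project on $\mathbf n^j$. For the third, the projections on $\mathbf n^{\neg j}$ and $\mathbf n^j$ are $h_{\neg j}(0)+s\sin2\alpha$ and $h_j(0)-s'\sin2\alpha$ up to $O(h^2)$, and one of these numbers is at least $h/K$. In particular, distinct axes are at least $4a$ apart.

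Let $V$ be the space of divergence-free fields $\mathbf u\in L^6(\mathbb R^3)$ with $\nabla\mathbf u\in L^2$. For a divergence-free field $\mathbf w$ on $B$, define the quadratic form
$$
\mathcal D(\mathbf w)=\min\Big\{\int_{\mathbb R^3}|\nabla\mathbf u|^2:\ \mathbf u\in V,\ \mathbf u=\mathbf w\text{ on }B\Big\},\tag{6}
$$
and let $\mathcal D(\cdot,\cdot)$ be its bilinear form.

A rate of change of the eight coordinates $(\mathbf x_i,\psi_i,\alpha_i)$ defines a *velocity* $\mathbf v$ on $B$, rigid on each link. We write $|\mathbf v|$ for the norm of that rate. The minimizer in (6) is then the no-slip Stokes flow, and $\mathcal D(\mathbf v)$ is the dissipated power. Let $Z$ be the space of velocities with $\dot\alpha_1=\dot\alpha_2=0$. Each scallop is free of force and torque exactly when
$$
\mathcal D(\mathbf v,\mathbf z)=0\qquad\text{for all }\mathbf z\in Z,\tag{7}
$$
since the out-of-plane components vanish by symmetry.

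The form $\mathcal D$ is positive definite, and it depends smoothly on the configuration while the links are disjoint (a classical fact; see [9, Sec. 2.7]). Thus (7) is a driftless control system with controls $\dot\sigma_1,\dot\sigma_2$ and unique solutions.

## III. The equations of motion

### A. An extension lemma

We shall build an approximate flow and estimate the cost of correcting its boundary values. Uniform solvability of the divergence equation plays a similar role in [8, 9].

**Lemma 1.** *Let $\mathbf w$ be divergence free in the interior of $B$, bounded by $C$, and Lipschitz on $B$ with constant $\Lambda=C(\ell^2+1/h)$. Then*
$$
\mathcal D(\mathbf w)\le\frac C\ell\sum_{i,j}\int_{4a}^1|\mathbf w(\mathbf x_i^j(s))|^2\,ds+o(\ell^{-2}).
$$

*Proof.* Extend $\mathbf w$ to $\mathbb R^3$ with Lipschitz constant $C\Lambda$. Let $d$ be the distance to the union of the axes, and let $a_1=a^{(1+\lambda_0)/2}$. Set $\chi=1$ for $d\le a$, $\chi=0$ for $d\ge a_1$, and $\chi=\ln(a_1/d)/\ln(a_1/a)$ in between. Then $|\nabla\chi|\le C/(\ell d)$.

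On the support of $\chi$, the field $\mathbf w$ differs by at most $C\Lambda a_1$ from its value at the nearest axis point. Integrating in cylindrical coordinates along the axes, and in spherical coordinates at their ends, gives
$$
\int|\nabla(\chi\mathbf w)|^2\le\frac C\ell\sum_{i,j}\int_{4a}^1|\mathbf w(\mathbf x_i^j(s))|^2ds+C\Lambda^2a_1^2+Ca_1 .
$$
The last two terms are $o(\ell^{-2})$, because $h\ge a^{\lambda_0}$.

To remove the divergence we use the following theorem [10]. Suppose that every point of a bounded domain $\Omega$ can be joined to $x_0\in\Omega$ by a curve along which the distance to $\partial\Omega$ is at least $c$ times the length travelled. Then every $g\in L^2(\Omega)$ of mean zero is the divergence of a field in $H^1_0(\Omega)$ whose gradient has norm at most $C\|g\|_{L^2}$. The constant depends only on $c$, $\operatorname{diam}\Omega$ and $\operatorname{dist}(x_0,\partial\Omega)$.

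Take for $\Omega$ the ball of radius $5$ about $\mathbf x_m$ with $B$ removed, and put $x_0$ at height $2$ above $\mathbf x_m$. Only starting points near $B$ need attention. If $d<3a/2$, first move straight away from the nearest axis until $d=3a/2$; the other axes remain farther away. Next move perpendicularly away from the plane $x_3=0$. After a further length $\tau$ we have $d^2\ge9a^2/4+\tau^2$, so $d-a\ge c(a+\tau)$. Once $|x_3|=1$, proceed to $x_0$ at a fixed distance from $\partial\Omega$. The hypothesis therefore holds with uniform constants.

The function $g=\operatorname{div}(\chi\mathbf w)$ vanishes in $B$ and has mean zero in $\Omega$. Subtracting the corresponding field from $\chi\mathbf w$ gives a competitor in (6) with the required energy. ∎

### B. Expansion of the dissipation

Let $G(x)=(I+\hat x\otimes\hat x)/(8\pi|x|)$ be the Stokeslet, where $\hat x=x/|x|$. For a unit vector $\mathbf e$, put
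$$
M=\frac{I+\mathbf e\otimes\mathbf e}{4\pi},\qquad J=M^{-1}=4\pi\Big(I-\frac12\,\mathbf e\otimes\mathbf e\Big).
$$
These matrices carry the indices of $\mathbf e$. They act link by link on pairs $\mathbf p=(\mathbf p^1,\mathbf p^2)$ of planar functions of $s$, for which we write $\langle\mathbf p,\mathbf q\rangle=\sum_j\int_0^1\mathbf p^j\cdot\mathbf q^j\,ds$. A velocity $\mathbf v$ determines the affine pairs $\mathbf v_i=(\dot{\mathbf x}_i^1,\dot{\mathbf x}_i^2)$.

On affine pairs, define an operator of Keller–Rubinow type [11] by
$$
\begin{aligned}
(\mathcal N\mathbf p)^j(s)={}&\frac{M^j}2\Big[\int_0^1\frac{\mathbf p^j(s')-\mathbf p^j(s)}{|s-s'|}\,ds'+\mathbf p^j(s)\ln\big(4s(1-s)\big)\Big]\\
&-\frac{\mathbf e^j\otimes\mathbf e^j}{4\pi}\,\mathbf p^j(s)+\int_0^1G(s\mathbf e^j-s'\mathbf e^{\neg j})\,\mathbf p^{\neg j}(s')\,ds' .
\end{aligned}\tag{8}
$$
It is symmetric, and $\mathcal N\mathbf p$ has at most logarithmic singularities at $s=0,1$. Let $P^j=\mathbf n^j\otimes\mathbf n^j/(8\pi)$, $\mathcal N_+=2\mathcal N+3P$ and $\mathcal N_-=-P$. Finally, set
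$$
\mathcal B_\pm(\mathbf p,\mathbf q)=\pm\sum_j\int_0^1\ln\frac{h_j(s)}h\;J^j\mathbf p^j\cdot\mathbf q^j\,ds-\langle\mathcal N_\pm J\mathbf p,J\mathbf q\rangle .\tag{9}
$$
Only the first term of (9) involves the gap.

**Theorem 2.** *In the regime (4), for admissible configurations and velocities with $|\mathbf v|,|\mathbf z|\le1$,*
$$
\mathcal D(\mathbf v,\mathbf z)=\sum_i\frac{\langle J_i\mathbf v_i-\lambda J_{\neg i}\mathbf v_{\neg i},\mathbf z_i\rangle}{(1-\lambda^2)\,\ell}+\sum_\pm\frac2{\ell_\pm^2}\,\mathcal B_\pm(\mathbf v_\pm,\mathbf z_\pm)+o(\ell^{-2}).\tag{10}
$$

*Proof.* The first sum is symmetric in $\mathbf v,\mathbf z$ up to $O(\lambda h/\ell)=o(\ell^{-2})$. By polarization we may therefore take $\mathbf z=\mathbf v$.

*Step 1: a trial flow.* We start from the force law of [4, 6], that is,
$$
\mathbf f_i=\frac{J_i\mathbf v_i-\lambda J_{\neg i}\mathbf v_{\neg i}}{(1-\lambda^2)\,\ell},\qquad\text{so that}\qquad \ell M_i(\mathbf f_i+\lambda\mathbf f_{\neg i})=\mathbf v_i .\tag{11}
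$$
These densities are affine and $O(1/\ell)$, and $\mathbf f_\pm=J\mathbf v_\pm/\ell_\pm+O(h/\ell)$.

Let $\rho=\ell^{-2}$. Choose a smooth cutoff $0\le\vartheta\le1$, supported in $[\rho,1-\rho]$ and equal to $1$ on $[2\rho,1-2\rho]$, with $|\vartheta'|\le C/\rho$. Spread the force $\vartheta\mathbf f_i^j\,ds$ uniformly over the circle of radius $a$ on the link surface around $\mathbf x_i^j(s)$. Call the resulting surface measure $F$, and let $\mathbf U=G*F$. The single-layer potential $\mathbf U$ is continuous, belongs to $V$, and satisfies $\int\nabla\mathbf U:\nabla\mathbf u=\int\mathbf u\cdot dF$ for all $\mathbf u\in V$.

Direct integration gives, for $0\ne\zeta\perp\mathbf e$ and $|\zeta|+|\tau_0|\le\eta/2$,
$$
\int_{\tau_0-\eta}^{\tau_0+\eta}G(\tau\mathbf e+\zeta)\,d\tau=M\ln\frac{2\eta}{|\zeta|}+\frac{\hat\zeta\otimes\hat\zeta-\mathbf e\otimes\mathbf e}{4\pi}+O\Big(\frac{|\zeta|+|\tau_0|}\eta\Big).\tag{12}
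$$

*Step 2: $\mathbf v-\mathbf U$ satisfies the hypotheses of Lemma 1.* Work in the $a$-neighbourhood of the full segment $\mathbf x_i^j([0,1])$, with axial coordinate $s$ and transverse coordinate $\xi$, $|\xi|<a$. By (5), the other three links contribute $O(1)$ to $\mathbf U$ and $O(\ell+1/h)$ to $\nabla\mathbf U$.

The link itself has density $\mathbf g=\vartheta\mathbf f_i^j$, extended by zero, with $|\mathbf g|\le C/\ell$ and $|\mathbf g'|\le C\ell$. Its contribution $\mathbf U_0$ is the mean over $|\xi'|=a$ of
$$
\int_{\mathbb R}G(\tau\mathbf e_i^j+\zeta)\,\mathbf g(s-\tau)\,d\tau,\qquad\zeta=\xi-\xi' .
$$
The mean of $\ln|\zeta|$ equals $\ln a$. Hence $|\mathbf U_0|\le C$ and $|\partial_s\mathbf U_0|\le C\ell^2$.

The mean of $\hat\zeta\otimes\hat\zeta$ is also independent of $\xi$. Indeed, in complex notation with $\xi'=a\mu$, $|\mu|=1$, its traceless part is represented by $\zeta/\bar\zeta=\mu(\xi-a\mu)/(\bar\xi\mu-a)$. The right-hand side is holomorphic for $|\mu|\le1$ and vanishes at $\mu=0$.

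Letting $\eta\to\infty$ in (12), we see that the mean of $\int_{\mathbb R}\nabla_\xi G\,d\tau$ is zero. In $\nabla_\xi\mathbf U_0$ we may thus replace $\mathbf g(s-\tau)$ by $\mathbf g(s-\tau)-\mathbf g(s)$, which is at most $C\ell\min\{|\tau|,1\}$ in modulus. Since $|\nabla G|\le C/(\tau^2+|\zeta|^2)$, this gives $|\nabla_\xi\mathbf U_0|\le C\ell^2$.

So $\mathbf v-\mathbf U$ is bounded and $\Lambda$-Lipschitz on each of these convex neighbourhoods, with $\mathbf v$ extended rigidly. For points $x,x'$ on the two links of scallop $i$, (5) gives $|x-x'|\ge c(|x-\mathbf x_i|+|x'-\mathbf x_i|)$, and we compare both values with the value at the hinge. Points on different scallops are at least $ch$ apart, so for them boundedness suffices.

*Step 3: the error on the axes.* Put $\mathbf R_i^j(s)=\mathbf U(\mathbf x_i^j(s))-\mathbf v_i^j(s)$ and $m=\min\{s,1-s\}$. We claim that
$$
|\mathbf R_i^j(s)|\le C|\ln m|/\ell\qquad\text{if }m\ge3\rho,\tag{13}
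$$
and that, uniformly for $s$ in compact subsets of $(0,1)$,
$$
\mathbf R_\pm^j=\mp\ln(h_j/h)\,M^j\mathbf f_\pm^j+(\mathcal N_\pm\mathbf f_\pm)^j+o(1/\ell).\tag{14}
$$

For $\eta\le m/3$, split $F$ as in [4] into a far part and two near parts. The near parts are the portions $|s'-s|<\eta$ of links $(i,j)$ and $(\neg i,j)$. On them $\vartheta=1$, and freezing the density at $s'=s$ costs $O(\eta/\ell)$. Each is then a mean of integrals of the form (12):

- On link $(i,j)$, we have $\tau_0=0$ and $|\zeta|=a$. The mean of $\hat\zeta\otimes\hat\zeta$ is $\frac12(I-\mathbf e_i^j\otimes\mathbf e_i^j)$.
- On link $(\neg i,j)$, we have $\tau_0=O(h)$ and $\zeta=\pm h_j(s)\mathbf n^j+O(h^2+a)$.

To prove (13), take $\eta=m/3$. By (5), the far part is $O(|\ln m|/\ell)$. Up to the same error, the near parts equal $\ell M_i^j\mathbf f_i^j$ and $\lambda\ell M_{\neg i}^j\mathbf f_{\neg i}^j$. This follows from (12), except for the second near part when $\eta\le Ch$. In that case the part is $O(1/\ell)$ and $\lambda\ell\le C|\ln m|$, so the assertion still holds. Replacing $M_{\neg i}$ by $M_i$ costs $O(\lambda h)=o(1/\ell)$. Now (11) gives (13).

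To prove (14), fix $\eta$, let $h\to0$, and then let $\eta\to0$. For fixed $\eta$, the far part equals, up to $o(1/\ell)$, the corresponding integral of $\mathbf f_1+\mathbf f_2$ over the mean scallop. Together with the terms $M\ln2\eta-\mathbf e\otimes\mathbf e/4\pi$ of (12), it produces (8). The terms containing $\ell$ and $\lambda\ell$ cancel $\mathbf v_i$ as before. We are left with
$$
\mathbf R_i^j=\big(\mathcal N(\mathbf f_1+\mathbf f_2)\big)^j+P^j(\mathbf f_i^j+2\mathbf f_{\neg i}^j)-\ln(h_j/h)\,M^j\mathbf f_{\neg i}^j+o(1/\ell),
$$
which is (14).

*Step 4: the energy.* Writing each competitor in (6) as $\mathbf U$ plus a correction gives the exact identity
$$
\mathcal D(\mathbf v)=\int(2\mathbf v-\mathbf U)\cdot dF+\mathcal D(\mathbf v-\mathbf U).
$$
By (13) and the boundedness of $\mathbf R$, we have $\int|\mathbf R_i^j|^2\le C\ell^{-2}$. Lemma 1 then shows that the last term is $o(\ell^{-2})$.

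In the integral, replacing values on the circles by values on the axes costs $O(a\Lambda)$, and dropping $\vartheta$ costs $O(\rho/\ell)$. Therefore
$$
\mathcal D(\mathbf v)=\sum_i\langle\mathbf f_i,\mathbf v_i\rangle-2\sum_\pm\langle\mathbf f_\pm,\mathbf R_\pm\rangle+o(\ell^{-2}).
$$
Since $\ell\mathbf R$ is bounded in $L^2(0,1)$, the expansion (14) also holds in $L^1(0,1)$. Substituting it, together with $\mathbf f_\pm=J\mathbf v_\pm/\ell_\pm+O(h/\ell)$, gives (10). ∎

### C. The control system

Define
$$
\gamma(\alpha)=\frac{2\cos\alpha}{1+\cos^2\alpha},\qquad \Gamma(r)=\int_0^1\Big(s-\frac12\Big)\ln\big(1+r(2s-1)\big)\,ds=\frac12\sum_{n\ge0}\frac{r^{2n+1}}{(2n+1)(2n+3)} .\tag{15}
$$
For admissible $\alpha$ we have $0<\gamma\le1$. The function $\Gamma$ is odd, continuous and increasing on $[-1,1]$, and $\Gamma(1)=1/4$. We also write
$$
|\dot\sigma|=|\dot\sigma_1|+|\dot\sigma_2|=4\max\{|\dot\alpha|,|\dot\delta|\}.
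$$

**Proposition 3.** *At admissible configurations, the solution of (7) satisfies*
$$
\dot{\mathbf x}_i=-\tfrac12\gamma(\alpha_i)\,\dot\alpha_i\,\mathbf n_i+\mathbf b_i,\qquad|\mathbf b_i|+|\dot\psi_i|\le C|\dot\sigma|/\ell .\tag{16}
$$
*Moreover, there is a $C^1$ function $k$ of $\alpha$ alone such that*
$$
\mathbf b_+\cdot\mathbf n=-\frac{\dot\alpha}{\ell_+}\Big[\gamma(\alpha)\frac{\Gamma(r_1)+\Gamma(r_2)}2+k(\alpha)\Big]+o\Big(\frac{|\dot\sigma|}\ell\Big),\tag{17}
$$
$$
|\mathbf b_+\cdot\mathbf t|\le\big(C|\alpha|+o(1)\big)\frac{|\dot\sigma|}\ell,\qquad|\mathbf b_-|\le\frac{C|\dot\delta|}\ell+o\Big(\frac{|\dot\sigma|}\ell\Big).\tag{18}
$$

*Proof.* By linearity, assume $|\dot\sigma|=1$. Let $\boldsymbol\omega^j(s)=s\,\mathbf n^j-\frac12\gamma(\alpha)\mathbf n$, and define $\boldsymbol\omega_i$ in the same way for scallop $i$. One computes
$$
J^j\mathbf n\cdot\mathbf n=2\pi(1+\cos^2\alpha),\qquad J^j\boldsymbol\omega^j\cdot\mathbf n=4\pi\cos\alpha\,\big(s-\tfrac12\big).\tag{19}
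$$
Under the mirror symmetry of the scallop, $\boldsymbol\omega$ and $\mathbf n$ are even, whereas $\mathbf t$ and the rotation about the hinge are odd. With (19), this shows that $J\boldsymbol\omega$ is orthogonal to all rigid motions of the mean scallop. The same holds for $J_i\boldsymbol\omega_i$ on scallop $i$.

Write $\mathbf v=\mathbf v^0+\mathbf z^*$, where $\mathbf v_i^0=\dot\alpha_i\boldsymbol\omega_i$ and $\mathbf z^*\in Z$ has hinge velocities $\mathbf b_i$ and angular velocities $\dot\psi_i$. Let $\mathbf z\in Z$ with $|\mathbf z|\le1$. Up to $O(h)$, each $\mathbf z_i$ may be read as a rigid motion of the other scallop, or of the mean one. For the pair $(\mathbf v^0,\mathbf z)$, the first sum in (10) is thus $O(\lambda h/\ell)=o(\ell^{-2})$. Hence
$$
\mathcal D(\mathbf v^0,\mathbf z)=\sum_\pm\frac{2\dot\alpha_\pm}{\ell_\pm^2}\mathcal B_\pm(\boldsymbol\omega,\mathbf z_\pm)+o(\ell^{-2}),\qquad
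\mathcal D(\mathbf z^*,\mathbf z)=\sum_\pm\frac2{\ell_\pm}\langle J\mathbf z^*_\pm,\mathbf z_\pm\rangle+o\Big(\frac{|\mathbf z^*|}\ell\Big).
$$
The form $\langle J\cdot,\cdot\rangle$ is uniformly positive definite on rigid motions. So (7) gives $|\mathbf z^*|\le C/\ell$, which is (16). It then gives, for every unit rigid motion $\mathbf q$ of the mean scallop,
$$
\langle J\mathbf z^*_\pm,\mathbf q\rangle=-\frac{\dot\alpha_\pm}{\ell_\pm}\,\mathcal B_\pm(\boldsymbol\omega,\mathbf q)+o(1/\ell).
$$

The minus equation yields the bound on $\mathbf b_-$. In the plus equation take $\mathbf q=\mathbf n$, and use (19) and $h_j(s)=h_j(\frac12)\big(1+r_j(2s-1)\big)$. This yields (17), with
$$
k=-\langle\mathcal N_+J\boldsymbol\omega,J\mathbf n\rangle\big/\langle J\mathbf n,\mathbf n\rangle .
$$
By rotation invariance, $k$ depends only on $\alpha$. Such pairings are $C^1$ in $\alpha$, because the last kernel in (8) and its $\alpha$-derivative are $O(1/(s+s'))$.

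Finally take $\mathbf q=\mathbf t$. At $\alpha=0$, all matrices in (8) and (9) are diagonal in the basis $(\mathbf t,\mathbf n)$, and $\boldsymbol\omega$ is parallel to $\mathbf n$. Therefore $\mathcal B_+(\boldsymbol\omega,\mathbf t)=O(|\alpha|)$ and $\langle J\mathbf z^*_+,\mathbf t\rangle=4\pi\,\mathbf b_+\cdot\mathbf t+O(|\alpha|/\ell)$. This proves the remaining bound. ∎

## IV. The speed limit

### A. A bound for all strokes

A *stroke* is a closed Lipschitz curve $t\mapsto(\sigma_1,\sigma_2)$, $t\in[0,T]$. Its length is $\mathcal L=\int_0^T|\dot\sigma|\,dt$, and we write $\Delta\mathbf x_m=\mathbf x_m(T)-\mathbf x_m(0)$.

A configuration is *symmetric* if, in suitable axes, $\psi_i=0$ and $\mathbf x_i=(0,y_i)$. By uniqueness, a motion that starts symmetric stays so. Put $\alpha_*=0$ for symmetric motions, and $\alpha_*=\max_{i,t}|\alpha_i(t)|$ for all others. The nearly straight regime of [6] corresponds to $\alpha_*\to0$.

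**Theorem 4 (Speed limit).** *In the regime (4), every stroke during which the configuration stays admissible satisfies*
$$
\Delta\mathbf x_m=-\frac1{\ell_+}\int_0^T\gamma(\alpha)\,\frac{\Gamma(r_1)+\Gamma(r_2)}2\,\dot\alpha\,\mathbf n\,dt+\big(O(\alpha_*)+o(1)\big)\frac{\mathcal L}{\ell}.\tag{20}
$$
*In particular,*
$$
|\Delta\mathbf x_m|\le\Big(\frac1{16}+C\alpha_*+o(1)\Big)\frac{\mathcal L}{\ell_+}.\tag{21}
$$

*Proof.* Integrate (16)–(18). Since $\alpha_i(T)=\alpha_i(0)$, integration by parts gives
$$
\int_0^T\gamma(\alpha_i)\dot\alpha_i\,\mathbf n_i\,dt=-\int_0^T\Big(\int_{\alpha_i(0)}^{\alpha_i(t)}\gamma\Big)\dot{\mathbf n}_i\,dt .
$$
This vanishes for symmetric motions. Otherwise it is $O(\alpha_*\mathcal L/\ell)$, by the bound on $\dot\psi_i$. The term $k(\alpha)\dot\alpha\,\mathbf n$ is treated in the same way. The component $\mathbf b_+\cdot\mathbf t$ vanishes for symmetric motions and is otherwise controlled by (18). This proves (20). Inequality (21) follows from $\gamma\le1$, $|\Gamma|\le1/4$ and $|\dot\alpha|\le|\dot\sigma|/4$. ∎

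Formula (20) has a simple meaning. Two links moving together shield each other less where the gap is wider. The pair therefore advances by spreading its tips while it bends one way, and spreading its hinges while it bends back.

### B. Strokes that approach the bound

To approach equality in (21), the common bending must be much larger than the gap. We must show that the scallops then neither collide nor separate.

For a symmetric configuration, put
$$
\Psi(\alpha)=\frac12\int_0^\alpha\gamma=\frac1{\sqrt2}\operatorname{artanh}\frac{\sin\alpha}{\sqrt2},\qquad H=y_2-y_1+\Psi(\alpha_2)-\Psi(\alpha_1).
$$
By (16), $\dot H=2\,\mathbf b_-\cdot\mathbf n$. Let $\nu=1-\gamma(\alpha)\cos\alpha$, which lies in $[0,1/3]$ for $|\alpha|\le\pi/4$. From (2),
$$
h_j(s)=(y_2-y_1)\cos\alpha+2s\sin\delta=H\cos\alpha+(2s-1+\nu)\,\delta+O(\delta^2).\tag{22}
$$
For nearly straight scallops, $H$ is thus the mean gap to leading order.

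**Lemma 5.** *Fix $r_0\in(0,1)$ and $A>0$, and let $K=6/(1-r_0)$. Let $t\mapsto(\alpha,r)$ be a closed Lipschitz curve with*
$$
|\alpha|\le\frac\pi4,\qquad|r|\le r_0,\qquad\int|\dot r|\le A,\qquad\int|\dot\alpha|\le A\min\{1,h\ell\}.
$$
*Consider the stroke $\alpha_1=\alpha-\delta$, $\alpha_2=\alpha+\delta$ with*
$$
\delta=\frac{h\,r\cos\alpha}{1-\nu r},\tag{23}
$$
*started from the symmetric configuration with $H=h$. For small $h$, the motion exists and is admissible on $[0,T]$, and $r_1=r_2=r+o(1)$. If also $\alpha(T-t)=-\alpha(t)$ and $r(T-t)=r(t)$, then the final configuration is an exact translate of the initial one.*

*Proof.* Constants may now depend on $A$. We have $|\delta|\le3h/2$ and $\int|\dot\delta|\le Ch$, so $\mathcal L\le Ch\ell$. As long as the motion is admissible, (18) gives
$$
|H-h|\le Ch/\ell+o(\mathcal L/\ell)=o(h).
$$
By (22) and (23),
$$
h_j(s)=\frac{h\cos\alpha}{1-\nu r}\big(1+r(2s-1)\big)+o(h)\ge\frac{1-r_0}2\,h .
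$$
Also $|y_2-y_1|+2|\delta|\le\frac{11}2h+o(h)$. All inequalities in (3) therefore hold with a margin, and the motion continues admissibly up to time $T$. The formula for $h_j$ gives $r_j=r+o(1)$.

For the last assertion we use the mirror argument of Lauga and Bartolo [2]. By translation invariance, $D=y_2-y_1$ satisfies a closed differential equation, linear in $(\dot\alpha,\dot\delta)$. Reflecting $y\mapsto-y$ and exchanging the scallops sends $(D,\alpha,\delta)$ to $(D,-\alpha,\delta)$. Both this map and time reversal preserve solutions. Since $\delta(T-t)=\delta(t)$, the functions $D(t)$ and $D(T-t)$ solve the same equation. They agree at $T/2$, so $D(T)=D(0)$. ∎

Now let $(\alpha,r)$ run at constant speed along the rectangle
$$
(0,r_0)\to\big(\tfrac\varepsilon2,r_0\big)\to\big(\tfrac\varepsilon2,-r_0\big)\to\big(-\tfrac\varepsilon2,-r_0\big)\to\big(-\tfrac\varepsilon2,r_0\big)\to(0,r_0).\tag{24}
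$$
The mean opening angle has amplitude $\varepsilon$, while the two opening angles never differ by more than $6h$.

**Theorem 6 (Optimal strokes).** *Fix $r_0\in(0,1)$. In the regime (4), let $h\le\varepsilon\le\min\{\pi/2,h\ell\}$. For small $h$, the stroke (23)–(24), started as in Lemma 5, keeps the pair admissible with $K=6/(1-r_0)$ and translates it rigidly by*
$$
|\Delta\mathbf x_m|=\frac{4\sqrt2\,\Gamma(r_0)+o(1)}{\ell_+}\,\operatorname{artanh}\frac{\sin(\varepsilon/2)}{\sqrt2}.\tag{25}
$$
*Its length is $\mathcal L=8\varepsilon+O(h)$. Along any sequence $(a,h)$ satisfying (4), the constant $1/16$ in (21) is the smallest that is valid for all $K$.*

*Proof.* Lemma 5 applies with $A=4$, including its last assertion. The formula for $\mathcal L$ follows from $\int|\dot\alpha|=2\varepsilon$ and $\int|\dot\delta|=O(h)$.

The integral in (20) has modulus $8\Gamma(r_0)\Psi(\varepsilon/2)+o(\varepsilon)$, and the remainder in (20) is $o(\varepsilon/\ell)$. This gives (25).

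Finally, take $\varepsilon=h\ln(1/h)\le h\ell$. Then $\varepsilon\to0$ and $h/\varepsilon\to0$, so $\ell_+|\Delta\mathbf x_m|/\mathcal L\to\Gamma(r_0)/4$. This limit tends to $1/16$ as $r_0\to1$. ∎

Since the stroke only translates the pair, it can be repeated indefinitely with the same gain. If $h\ell\ge\pi/2$, we may take $\varepsilon=\pi/2$. For $r_0$ near $1$, the gain per stroke is then close to $\ln3/(\sqrt2\,\ell_+)\approx0.78/\ell_+$.

### C. The cost of travelling

**Corollary 7.** *Under the hypotheses of Theorem 4, the dissipated energy $E=\int_0^T\mathcal D(\mathbf v)\,dt$ satisfies*
$$
E\ge\Big(\frac{64\pi}3-C\alpha_*-o(1)\Big)\,\ell_+\frac{|\Delta\mathbf x_m|^2}T .
$$
*The constant $64\pi/3$ is the largest that is valid for all $K$.*

*Proof.* By Theorem 2 and Proposition 3,
$$
\mathcal D(\mathbf v)=(2+o(1))\,\langle J\boldsymbol\omega,\boldsymbol\omega\rangle\Big(\frac{\dot\alpha^2}{\ell_+}+\frac{\dot\delta^2}{\ell_-}\Big),\qquad\langle J\boldsymbol\omega,\boldsymbol\omega\rangle=8\pi\Big(\frac13-\frac{\gamma\cos\alpha}4\Big)\ge\frac{2\pi}3 .
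$$
Hence $\mathcal D(\mathbf v)\ge(\pi/12-o(1))|\dot\sigma|^2/\ell_+$. By the Cauchy–Schwarz inequality, $TE\ge(\pi/12-o(1))\mathcal L^2/\ell_+$. Now apply (21).

For sharpness, run the stroke of Theorem 6 with $\varepsilon=h\ln(1/h)$ and with $\dot\alpha^2+\dot\delta^2$ constant. Then $TE=(16\pi/3+o(1))\varepsilon^2/\ell_+$ and $|\Delta\mathbf x_m|=(2\Gamma(r_0)+o(1))\varepsilon/\ell_+$. Let $r_0\to1$. ∎

## V. Dependence on the phase difference

Up to a shift and rescaling of time, the sinusoidal strokes considered in [6] are
$$
\sigma_1=\pi-\varepsilon\sin\big(t-\tfrac\phi2\big),\qquad\sigma_2=\pi-\varepsilon\sin\big(t+\tfrac\phi2\big),\qquad t\in[0,2\pi].\tag{26}
$$
Fix $\kappa>0$, take $\varepsilon=2\kappa h$, and start from the symmetric configuration with $H=h$. By (22), the initial gap at the hinges is $h(1-\kappa\sin\frac\phi2)+O(h^2)$. Admissibility therefore requires $\kappa\sin\frac\phi2<1$. We call such phases $\phi\in[0,\pi]$ *allowed*.

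For $0<x\le1$, define
$$
S(x)=\pi x\int_0^1\frac{\tau^2\,d\tau}{1+\sqrt{1-x^2\tau^2}}=\frac\pi x\Big(1-\frac{\sqrt{1-x^2}}2-\frac{\arcsin x}{2x}\Big),\qquad S(0)=0 .\tag{27}
$$

**Theorem 8.** *Fix $\kappa>0$ and an allowed phase $\phi$. In the regime (4), for small $h$, the stroke (26) keeps the symmetric pair admissible for a suitable fixed $K$ and translates it rigidly by*
$$
|\Delta\mathbf x_m|=\frac\varepsilon{2\ell_+}\big(\Phi_\kappa(\phi)+o(1)\big),\qquad\Phi_\kappa(\phi)=\cos\frac\phi2\;S\Big(\kappa\sin\frac\phi2\Big).\tag{28}
$$
*Moreover, $\Phi_\kappa'>0$ at every allowed phase in $(0,\pi/2]$. In particular, $\pi/2$ never maximizes $\Phi_\kappa$ among the allowed phases.*

*Proof.* Let $x=\kappa\sin\frac\phi2$. Then $\alpha=\frac\varepsilon2\cos\frac\phi2\sin t$ and $\delta=hx\cos t$. This has the form (23), with $r=\delta/(h\cos\alpha+\nu\delta)=x\cos t+o(1)$ in $C^1$. Lemma 5 applies with any $r_0\in(x,1)$, including its last assertion. By (20),
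$$
|\Delta\mathbf x_m|=\frac\varepsilon{2\ell_+}\Big(\cos\frac\phi2\int_0^{2\pi}\Gamma(x\cos t)\cos t\,dt+o(1)\Big).
$$
The integral equals $S(x)$, by the identities
$$
\Gamma(r)=\frac14\int_{-1}^1\tau\ln(1+r\tau)\,d\tau,\qquad\int_0^{2\pi}\cos t\,\ln(1+b\cos t)\,dt=\frac{2\pi b}{1+\sqrt{1-b^2}} .
$$
Finally, $\Phi_\kappa=\frac\kappa2\sin\phi\cdot S(x)/x$. By (27), $S(x)/x$ has positive derivative on $(0,1)$, and $\sin\phi$ is nondecreasing on $(0,\pi/2]$. ∎

The best phase thus depends on the ratio of amplitude to gap.

- As $\kappa\to0$, $\Phi_\kappa/\kappa\to\frac\pi{12}\sin\phi$, so $\pi/2$ is recovered in the limit. This is the swimming counterpart of the two-rod pump of [4].
- For $0<\kappa<\sqrt2$, some allowed phases larger than $\pi/2$ do strictly better.
- For $\kappa\ge\sqrt2$, $\Phi_\kappa$ increases up to $\phi=2\arcsin(1/\kappa)$, where the gap closes at leading order.

As $\kappa\to\infty$, this last phase tends to $0$, and the supremum of $\Phi_\kappa$ tends to $S(1)=\pi(1-\pi/4)\approx0.67$. Since $\mathcal L=8\varepsilon$, the speed limit (21) corresponds to the value $1$. In this limit, sinusoidal strokes reach about two thirds of it.

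## VI. Comparison with the constant-gap model

With drag coefficients $C_\perp=2C_\parallel$, the model of [6] is the first term of (10). Its force balance reads $\mathbf F_i=\lambda\mathbf F_{\neg i}$, where $\mathbf F_i=\sum_j\int_0^1J_i^j\mathbf v_i^j\,ds$. Since $\lambda<1$, both $\mathbf F_i$ vanish. For a symmetric pair, (19) then shows that $y_i+\Psi(\alpha_i)$ is constant.

That model therefore predicts no displacement for the strokes of Theorems 6 and 8. The displacement found in [6] arises from a slightly asymmetric initial configuration and points along the links. The one in (20) points across them.

The dependence on $\lambda$ differs as well. The coefficient computed in [6] increases with $\lambda$. The speed limit (21) is proportional to $1/((1+\lambda)\ell)$, so at fixed thickness a closer pair has a lower limit.

To illustrate the sizes, take the parameters of [6], namely $a/L=0.025$, $h/L=\varepsilon=0.1$ and $\phi=\pi/2$. The formula of [6] gives $1.7\times10^{-6}L$ per stroke, while the leading term of (28) is $1.1\times10^{-3}L$. This comparison is only indicative, since we have not quantified the $o(1)$ terms.

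## VII. Conclusions

We have derived from the Stokes equations the motion of two slender coplanar scallops whose gap stays comparable to $h$, in the regime (4). For nearly straight or symmetric pairs, the leading net displacement is determined by the taper of the gap and the common bending. This gives the sharp constants $1/16$ for the displacement per unit stroke length and $64\pi/3$ for the energy. Both are approached by almost synchronous strokes.

Two restrictions remain. The upper bound says nothing about pairs that come into near contact or drift far apart. The construction requires $\varepsilon\le(h/L)\ln(L/a)$, which suffices for sharpness throughout (4). We do not know whether much closer pairs can perform strokes of fixed amplitude while keeping their gap.

## References

[1] E. M. Purcell, *Life at low Reynolds number*, Am. J. Phys. **45**, 3 (1977).

[2] E. Lauga and D. Bartolo, *No many-scallop theorem: collective locomotion of reciprocal swimmers*, Phys. Rev. E **78**, 030901 (2008).

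[3] G. P. Alexander and J. M. Yeomans, *Dumb-bell swimmers*, EPL **83**, 34006 (2008).

[4] Y. Man, L. Koens and E. Lauga, *Hydrodynamic interactions between nearby slender filaments*, EPL **116**, 24002 (2016).

[5] R. E. Goldstein, E. Lauga, A. I. Pesci and M. R. E. Proctor, *Elastohydrodynamic synchronization of adjacent beating flagella*, Phys. Rev. Fluids **1**, 073201 (2016).

[6] M. Zoppello, M. Morandotti and H. Bloomfield-Gadêlha, *Controlling non-controllable scallops*, Meccanica **57**, 2187 (2022); arXiv:2111.11560. Formulas and numerical values are quoted from the arXiv version.

[7] R. Attanasi, M. Zoppello and G. Napoli, *Purcell's swimmers in pairs*, Phys. Rev. E **109**, 024601 (2024).

[8] Y. Mori, L. Ohm and D. Spirn, *Theoretical justification and error analysis for slender body theory*, Comm. Pure Appl. Math. **73**, 1245 (2020).

[9] R. M. Höfer, C. Prange and F. Sueur, *Motion of several slender rigid filaments in a Stokes flow*, J. Éc. polytech. Math. **9**, 327 (2022); arXiv:2106.03447.

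[10] G. Acosta, R. G. Durán and M. A. Muschietti, *Solutions of the divergence operator on John domains*, Adv. Math. **206**, 373 (2006).

[11] J. B. Keller and S. I. Rubinow, *Slender-body theory for slow viscous flow*, J. Fluid Mech. **75**, 705 (1976).
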